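\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Stable tails and converse comparison theorems for random series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider i.i.d.\ non-negative unbounded random variables $\xi_n$. Comparison theorems assume a shape for the tail of $\xi_1$ and conclude that the upper tails of $\sum a_n\xi_n$ and $\sum b_n\xi_n$ agree after scaling. We prove converses that assume no regularity of the distribution. First, we find all laws for which every finite sum with positive weights has, up to an affine change of variable and a constant factor, the same asymptotic tail as one summand. They are the regularly varying laws, the rapidly varying convolution equivalent laws, and the laws with tail asymptotic to $K\psi^{-1/2}e^{-\psi}$, where $\psi(x)=c(x-m)^p$ with $p>1$, or $\psi(x)=ce^{\lambda x}$. Second, for suitably summable weights with different maxima, a single exact comparison already forces $-\log\PP\{\xi_1>x\}$ to be $(\alpha+o(1))\log x$, or to have an exact order of growth $p\in(1,\infty]$. For Poisson variables, the tail of a series with summable weights determines all the weights. Third, under non-degeneracy conditions on the two sequences, and a moment condition when they are infinite, we give a necessary and sufficient condition for comparison at the logarithmic level.
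\end{abstract}

\noindent\textit{Keywords and phrases}: random series, tail equivalence, stable law, regular variation, Mercerian theorem

\noindent\textit{AMS 2020 subject classifications}: 60F10; 60G50; 62E10; 60E07

\section{Introduction}

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ random variables with distribution function $F$. We always assume that $\xi\ge0$ and that $\F(x)=\PP\{\xi>x\}$ is positive for every $x$. A \emph{weight sequence} is a non-increasing sequence $a=\{a_n\}$ of non-negative numbers with $a_1>0$; it is \emph{finite} if only finitely many terms are non-zero. We write
\[
S_a=\sum_n a_n\xi_n,\qquad G_a(r)=\PP\{S_a>r\}.
\]
The weights are often known only approximately, so one wants to know when $G_a$ can be replaced by $G_b$. Gao, Liu and Yang \cite{GLY} studied this question, following the small deviation theory of \cite{GHT}. Using a formula of Lifshits \cite{Lif}, they showed that if $\xi$ is the absolute value of a Gaussian variable and the normalized sequences are close, then the two tails are equivalent after affine scaling. They proved a logarithmic version when $\log\F(x)\sim-cx^p$, and conjectured that exact comparison after scaling holds for general distributions.

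Asymptotic formulas for tails of sums are known for several other classes of laws. See \cite{BGT,JMRS} for regularly varying tails, \cite{Cline} for convolution equivalent tails, and \cite{Roo,BKR,KL,AHLT} for smooth light tails. In these results the shape of $\F$ is a hypothesis. Here we start from the comparison and derive the shape.

We use the notation $\|a\|_q=(\sum a_n^q)^{1/q}$, $R=-\log\F$, $M(t)=\E e^{t\xi}$, $\Lambda=\log M$, and
\[
\alpha=\sup\{s\ge0:\E\xi^s<\infty\},\qquad \gamma=\sup\{t\ge0:M(t)<\infty\}.
\]
Sums over weights run over the non-zero terms. The exponents $p$ and $q$ are always conjugate. The symbol $\asymp$ means that a ratio stays between two positive constants, and $B$ denotes a positive constant that may change from line to line.

We consider three forms of comparison. The first involves all finite sequences. Call $F$ \emph{tail-stable} if for every finite weight sequence $a$ there are $f>0$, $g\in\R$ and $C>0$ such that
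\begin{equation}\label{stable}
\PP\Big\{\sum_n a_n\xi_n>fr+g\Big\}\sim C\,\PP\{\xi>r\}\qquad\text{as }r\to\infty.
\end{equation}
This is L\'evy's definition of a stable law, imposed only at infinity and with a constant allowed. Theorem \ref{thm-stable} lists all tail-stable laws. Regular variation, convolution equivalence and tails of Gaussian type appear as the three branches of the solution of this one relation. The case $C=1$ (Corollary \ref{cor-one}) gives exactly the laws that satisfy the conjecture of \cite{GLY} with affine scaling for all finite sequences.

The second form involves only one pair of sequences, finite or infinite:
\begin{equation}\label{exact}
G_a(r)\sim C\,G_b(r+g)\qquad\text{as }r\to\infty.
\end{equation}
A scale factor can be absorbed into $b$. For suitably summable sequences with $a_1\ne b_1$, Theorem \ref{thm-one} shows that \eqref{exact} is possible only for power-like or superexponential tails. It also yields laws, such as the Poisson law, for which no two different summable sequences can be compared (Corollary \ref{cor-rigid}).

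The third form is logarithmic:
\begin{equation}\label{log}
\log G_a(r)\sim\log G_b(r)\qquad\text{as }r\to\infty.
\end{equation}
Theorem \ref{thm-log} determines all laws satisfying \eqref{log} for a given non-degenerate pair $(a,b)$. If the sequences are infinite, it assumes that all moments are finite.

The models for these results are the theorems of P\'olya, L\'evy, Marcinkiewicz and Linnik on linear forms with \emph{identical} distributions; see \cite{Feller,KLR}. We borrow Linnik's function $\sum a_n^z-\sum b_n^z$ and his use of the Mellin transform. Those theorems rest on an exact equation for the characteristic function, which a tail relation does not provide. Two earlier results on tails are closest to ours. Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS} decide when regular variation of $G_a$ implies that of $\F$; we do not assume that any tail varies regularly. Foss and Korshunov \cite{FK} identify, for arbitrary $F$, the only possible limit of $\PP\{\xi_1+\xi_2>r\}/\F(r)$. We use their theorem, and also the method of P\'olya peaks from the Mercerian theorems of Drasin, Shea and Jordan \cite[\S2.5 and Chapter 5]{BGT}.

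The main difficulty lies with light tails. There \eqref{stable} determines $\Lambda$ up to $o(1)$. This does not determine $\F$ up to equivalence, because $\Lambda$ cannot detect a fine lattice structure. In Lemma \ref{lem-core} we extract a local limit theorem from the tail relation itself, without assuming a density.

\section{Exact comparisons for general random series}

\subsection{The main results}

Recall that $F$ is \emph{convolution equivalent}, written $F\in\mathcal S(\gamma)$, if $\gamma<\infty$ and, as $x\to\infty$,
\[
\frac{\F(x+y)}{\F(x)}\to e^{-\gamma y}\quad(y\in\R),\qquad
\frac{\PP\{\xi_1+\xi_2>x\}}{\F(x)}\to2M(\gamma)<\infty.
\]
The class $\mathcal S(0)$ is the subexponential class. The tail $\F$ is \emph{rapidly varying} if $\F(\lambda x)=o(\F(x))$ for every $\lambda>1$. This is automatic in $\mathcal S(\gamma)$ when $\gamma>0$.

\begin{theorem}\label{thm-stable}
A law $F$ on $[0,\infty)$ with unbounded support is tail-stable if and only if one of the following holds.
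\begin{enumerate}
\item[(I)] $\F$ is regularly varying with index $-\alpha$, where $0\le\alpha<\infty$.
\item[(II)] $F\in\mathcal S(\gamma)$, where $0\le\gamma<\infty$, and $\F$ is rapidly varying.
\item[(III)] $\F(x)\sim K\psi(x)^{-1/2}e^{-\psi(x)}$, where
\[
\psi(x)=c(x-m)^p\qquad\text{or}\qquad\psi(x)=ce^{\lambda x}
\]
with $K,c,\lambda>0$, $p>1$ and $m\in\R$.
\end{enumerate}
\end{theorem}

When $\psi(x)=ce^{\lambda x}$ we put $q=1$. For a single pair of sequences we need a condition that makes the series converge:
\begin{equation}\label{H}
a,b\text{ are finite,}\quad\text{or}\quad\sum_n(a_n^\theta+b_n^\theta)<\infty\ \text{ for some }\theta\in(0,1]\text{ with }\theta<\alpha.
\end{equation}
If $\alpha>1$, this is just summability. The function
\[
\zeta_C(z)=\sum_na_n^z-C\sum_nb_n^z
\]
is analytic for $\re z>\theta$, and entire for finite sequences. It is not identically zero if $a_1\neq b_1$, or if $C=1$ and $a\ne b$. Call a real zero $\rho$ \emph{solitary} if it is the only zero on the line $\re z=\rho$.

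\begin{theorem}\label{thm-one}
Let $a\ne b$ be weight sequences satisfying \eqref{H}, and suppose that \eqref{exact} holds for some $C>0$ and $g\in\R$.
\begin{enumerate}
\item[(i)] If $\alpha<\infty$, then $\zeta_C(\alpha)=0$. If also $\zeta_C\not\equiv0$, then $R(x)/\log x\to\alpha$. If $\alpha$ is a solitary zero of order at most two, then $\F$ is regularly varying with index $-\alpha$.
\item[(ii)] If $\alpha=\infty$ and $a_1\ne b_1$, then $\gamma=\infty$.
\item[(iii)] If $\gamma=\infty$, then $p=\lim_{x\to\infty}\log R(x)/\log x$ exists in $(1,\infty]$, and $\|a\|_q=\|b\|_q$. If $q>1$ and $q$ is a solitary zero of $\zeta_1$, then
\[
R(x)\sim c\,x^p(\log x)^{-j(p-1)}
\]
for some $c>0$ and some integer $j\ge0$ smaller than the order of that zero.
\end{enumerate}
In (ii) and (iii) it suffices that $G_a(r)\asymp G_b(r+g)$.
\end{theorem}

At a simple solitary zero $q>1$, part (iii) gives $\log\F(x)\sim-cx^p$. Thus the hypothesis of the logarithmic theorem of \cite{GLY} is here a consequence of one comparison.

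\subsection{Proofs of Theorem \ref{thm-stable} and Theorem \ref{thm-one}}

Put $\widehat v(z)=\int_1^\infty v(t)t^{-z-1}dt$. We first collect the classical results that we use.

\begin{lemma}[\cite{BGT,Del}]\label{lem-classical}
Let $v\ge0$, and let $\widehat v$ have a finite abscissa of convergence $\rho$.
\begin{enumerate}
\item[(a)] (Landau) The point $\rho$ is a singularity of $\widehat v$.
\item[(b)] (Karamata; Ikehara--Delange) If this singularity is a pole of order $j+1$, then
\[
\int_1^xv(t)t^{-\rho-1}dt\sim A(\log x)^{j+1}\qquad\text{for some }A>0.
\]
If moreover $\rho>0$, $v$ is non-decreasing and $\widehat v$ continues analytically to every other point of $\re z=\rho$, then $v(t)\sim(j+1)At^\rho(\log t)^j$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Kasahara; Theorem 4.12.7 in \cite{BGT}]\label{lem-kas}
Let $1<p<\infty$. Then $R$ is regularly varying with index $p$ if and only if $\Lambda$ is finite and regularly varying with index $q$. In that case each function determines the other up to asymptotic equivalence. In particular, $R(x)\sim cx^p(\log x)^\beta$ for some $c>0$ if and only if $\Lambda(t)\sim At^q(\log t)^{-\beta/(p-1)}$ for some $A>0$.
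\end{lemma}

\begin{lemma}[Deny \cite{Deny}; see also \cite{RL}]\label{lem-deny}
Let $\nu$ be a finite positive measure on $\R$, not concentrated at $0$. Every positive locally integrable solution of $u=u*\nu$ has the form $u(y)=\sum_\lambda\pi_\lambda(y)e^{-\lambda y}$ a.e. Here $\lambda$ runs over the real roots of $\int e^{\lambda x}\nu(dx)=1$, of which there are at most two, and each $\pi_\lambda\ge0$ has every point of the support of $\nu$ as a period.
\end{lemma}

\begin{lemma}[\cite{FK,Cline}]\label{lem-conv}
(a) If $\PP\{\xi_1+\xi_2>x\}/\F(x)$ has a limit, that limit is $2M(\gamma)$.

(b) Let $F\in\mathcal S(\gamma)$, and let $X_1,X_2\ge0$ be independent with $\PP\{X_i>x\}/\F(x)\to k_i\in[0,\infty)$. Then $\PP\{X_1+X_2>x\}/\F(x)\to k_1\E e^{\gamma X_2}+k_2\E e^{\gamma X_1}$.
\end{lemma}

The next lemma is a version of the existence of P\'olya peaks. A positive function $W$ on $[0,\infty)$ is \emph{almost decreasing} if $W(u')\le BW(u)$ whenever $u'\ge u$. It is \emph{almost increasing} if $1/W$ is almost decreasing, and \emph{almost monotone} if it is one or the other.

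\begin{lemma}\label{lem-peak}
Let $W>0$ satisfy $W(u+y)\le Be^{By}W(u)$ for $u,y\ge0$. If $W$ is not almost monotone, there are $u_k\to\infty$ such that
\[
\limsup_{k\to\infty}W(u_k+y)/W(u_k)\le2\qquad\text{for every }y\in\R.
\]
If also $W(u)\to0$, we can arrange that $W(u)\le2W(u_k)$ for all $u\ge u_k$.
\end{lemma}

\begin{proof}
Both $W$ and $1/W$ are locally bounded, so $W$ is not almost monotone on any half-line. Hence there are $k\le s_k<s_k'<t_k'<t_k$ with $W(s_k')\ge kW(s_k)$ and $W(t_k')\ge kW(t_k)$. Choose $u_k\in[s_k,t_k]$ with $2W(u_k)\ge\sup_{[s_k,t_k]}W$. Then $W(s_k)$ and $W(t_k)$ are $o(W(u_k))$. The growth bound gives $u_k-s_k\to\infty$, and $W(t_k+y)=o(W(u_k))$ uniformly for bounded $y\ge0$. This proves the first claim. If $W\to0$, use $[s_k,\infty)$ in place of $[s_k,t_k]$.
\end{proof}

When working with one pair we may rescale so that $a_1,b_1\le1$. Let $\theta$ be a real number with $\sum(a_n^\theta+b_n^\theta)<\infty$, and set
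\[
T_Cv(t)=\sum_nv(a_nt)-C\sum_nv(b_nt).
\]
Suppose that $v\ge0$ and that $v(t)\le Bt^\theta$ on $(0,1]$. Splitting the $n$th integral at $1/a_n$ or $1/b_n$ gives
\begin{equation}\label{mellin}
\widehat{T_Cv}(z)=\zeta_C(z)\widehat v(z)+Q(z)
\end{equation}
whenever $\re z>\theta$ and $\widehat v(z)$ converges absolutely, where
\[
Q(z)=\sum_n\int_1^{1/a_n}v(a_nt)t^{-z-1}dt-C\sum_n\int_1^{1/b_n}v(b_nt)t^{-z-1}dt.
\]
The function $Q$ is analytic in $\re z>\theta$, and $|Q(z)|\le B/(\re z-\theta)$.

\begin{lemma}\label{lem-mellin}
Let $\rho>\theta$. Let $v\ge0$ be non-decreasing on $(0,\infty)$ and not identically zero. Suppose that $T_Cv=0$ a.e.\ and that $v(t)\le B_\eps\max(t^{\rho-\eps},t^{\rho+\eps})$ for every $\eps>0$. Then $\zeta_C(\rho)=0$. If this zero is solitary and of order at most two, then $v(t)=At^\rho$ for some $A>0$.
\end{lemma}

\begin{proof}
We may assume $\zeta_C\not\equiv0$. Put $V=-Q/\zeta_C$. By \eqref{mellin}, and by the same computation on $(0,1)$,
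\[
V(z)=\widehat v(z)\quad(\re z>\rho),\qquad V(z)=-\int_0^1v(t)t^{-z-1}dt\quad(\theta<\re z<\rho).
\]
If $\zeta_C(\rho)\ne0$, then $V$ is analytic at $\rho$, and by Landau's theorem both integrals converge in a neighbourhood of $\rho$. This gives $\int_0^\infty v(t)t^{-\rho-1}dt=0$, which is impossible.

Now let the zero be solitary and of order at most two. Subtract from $V$ its principal part $A(z-\rho)^{-1}+A'(z-\rho)^{-2}$. The difference $V_0$ is given by the same two formulas with $v$ replaced by $v_0(t)=v(t)-t^\rho(A+A'\log t)$. So $V_0$ extends to an entire function, bounded on $|\re z-\rho|\ge\eps$, where we fix $0<\eps<\rho-\theta$.

Choose a horizontal segment $I$ across the strip $|\re z-\rho|\le\eps$ on which $\zeta_C$ has no zero. By Dirichlet's approximation theorem there are $\tau_k\to\infty$ with $a_n^{i\tau_k}\to1$ and $b_n^{i\tau_k}\to1$ for every non-zero weight. Then $\zeta_C(z\pm i\tau_k)\to\zeta_C(z)$ uniformly on $I$, so $V_0$ is uniformly bounded on the segments $I\pm i\tau_k$. By the maximum principle and Liouville's theorem $V_0$ is constant, and letting $z\to+\infty$ shows that it is zero. Hence $v_0=0$ a.e. Positivity forces $A'=0$, and monotonicity gives $v(t)=At^\rho$ everywhere.
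\end{proof}

We also need two elementary estimates. For a weight sequence $d$ and $0<\delta<1/2$,
\begin{equation}\label{HJ}
1-\exp\Big\{-\sum_n\F(r/d_n)\Big\}\le G_d(r)\le\sum_n\F\big((1-2\delta)r/d_n\big)+G_d(\delta r)^2.
\end{equation}
The lower bound comes from the largest term. The upper bound is Hoffmann-J\o rgensen's stopping argument. If $S_d>r$ and no term exceeds $(1-2\delta)r$, then the terms after the first passage of the partial sums above $\delta r$ add up to more than $\delta r$.

If $\alpha=\infty$, put $D_k=\max_{1\le j\le k}(\E\xi^j/j!)^{1/j}$. Then $\gamma>0$ if and only if $D_k$ is bounded. For summable $d$, $x\ge0$ and $0<s<1/d_1$, the multinomial formula gives
\begin{equation}\label{moments}
\frac{\E(S_d+x)^k}{k!}\Big(\frac{s}{D_k}\Big)^k\le e^{xs/D_1}\prod_n(1-d_ns)^{-1}<\infty.
\end{equation}
Also, by convexity of $\Lambda$, the function $\Lambda_d(t)=\log\E e^{tS_d}=\sum\Lambda(d_nt)$ is finite for $0\le t<\gamma/d_1$ and infinite for $t>\gamma/d_1$.

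\begin{proof}[Proof of Theorem \ref{thm-one}]
(i) We may assume $\zeta_C\not\equiv0$. Take $\theta$ from \eqref{H}, with $\theta=-1$ for finite sequences, and write $G=G_a$.

Consider any sequence $r_k\to\infty$ such that
\begin{equation}\label{good}
\sup_k\frac{G(r_k/t)}{G(r_k)}\quad\text{is finite for every $t>0$ and is at most $Bt^\theta$ for $t\le1$.}
\end{equation}
Since $\F(x)\le G(a_1x)$, Helly's theorem gives a subsequence along which $\F(r_k/t)/G(r_k)$ converges for every $t$ to a non-decreasing function $v(t)$. For $d=a$ and $d=b$ we have $G_d(\delta r_k/t)^2=o(G(r_k))$. Apply dominated convergence in \eqref{HJ} and let $\delta\to0$. This shows that
\[
G_d(r_k/t)/G(r_k)\to v_d(t):=\sum_nv(d_nt)
\]
at the continuity points of $v_d$. By monotonicity the shift $g$ does not affect these limits. Hence $T_Cv=0$ a.e. Also $v_a(t)\ge1$ for $t>1$, so $v(2a_1)>0$.

For $\rho>\theta$ put $W_\rho(u)=e^{\rho u}G(e^u)$. If $\rho<\alpha$, then $W_\rho\to0$. This is trivial for $\rho\le0$, and for $\rho>0$ it holds because $\E S_a^\rho<\infty$, by subadditivity or Minkowski's inequality. If $\rho>\alpha$, then $W_\rho$ is unbounded.

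Choose $\rho\in(\theta,\alpha)$ with $\zeta_C(\rho)\ne0$. If $W_\rho$ were not almost decreasing, the last part of Lemma \ref{lem-peak} would give a sequence $r_k=e^{u_k}$ satisfying \eqref{good}, with $v(t)\le Bt^\rho$ for all $t$. This contradicts Lemma \ref{lem-mellin}. So $W_\rho$ is almost decreasing, and the bound for $t\le1$ in \eqref{good} holds for every sequence $r_k\ge1$.

The same argument, now with the first part of Lemma \ref{lem-peak}, shows that $W_\rho$ is almost monotone for every $\rho>\theta$ with $\zeta_C(\rho)\ne0$. It must be almost decreasing if $\rho<\alpha$ and almost increasing if $\rho>\alpha$. Since the zeros are isolated,
\[
G(r/t)\le B_\eps\max(t^{\alpha-\eps},t^{\alpha+\eps})\,G(r)\qquad(r\ge1,\ r/t\ge1,\ \eps>0).
\]
Thus every sequence $r_k\to\infty$ satisfies \eqref{good}, and Lemma \ref{lem-mellin} applies to every limit $v$ with $\rho=\alpha$. Hence $\zeta_C(\alpha)=0$. Since always $v(2a_1)>0$, we have $\F\asymp G$, and so $R(x)/\log x\to\alpha$. Under the last hypothesis of (i), every limit is $At^\alpha$, and $v_a(1)=1$ determines $A$. So $\F(r/t)/G(r)\to At^\alpha$, and $\F$ is regularly varying.

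\smallskip
(ii) By symmetry assume $a_1>b_1$. We have $G_a(r)\le BG_b(r-|g|)$ for all $r$, so $a_1^k\E\xi^k\le B\,\E(S_b+|g|)^k$. Use \eqref{moments} with $1/a_1<s<1/b_1$. For large $k$ it gives
\[
(\E\xi^k/k!)^{1/k}\le B^{1/k}D_k/(a_1s)<D_k.
\]
So $D_k$ is eventually constant, and $\gamma>0$. The comparison gives $\gamma/a_1=\gamma/b_1$, and therefore $\gamma=\infty$.

\smallskip
(iii) Integrating $G_a(r)\asymp G_b(r+g)$ against $te^{tr}dr$ over $\R$ gives $T_1\Lambda(t)=-gt+O(1)$. Note that $\Lambda(t)/t\to\infty$, because $\xi$ is unbounded. Let $i$ be the first index with $a_i\ne b_i$, say $a_i>b_i$, and fix $s\in(b_i,a_i)$. By convexity, for large $t$,
\[
\Lambda(a_it)\le\sum_{n\ge i}\Lambda(b_nt)+O(t)\le B\Lambda(st).
\]
So $\Lambda$ has polynomial growth, and $\widehat\Lambda$ has an abscissa of convergence $q\in[1,\infty)$. By monotonicity, $\Lambda(t)=O(t^{q+\eps})$ for every $\eps>0$. By \eqref{mellin} with $\theta=1$, the product $\zeta_1\widehat\Lambda$ extends analytically to $\re z>1$ and is $O(1/(\re z-1))$ there.

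If $q=1$, then $(z-1)\widehat\Lambda(z)\to\infty$ as $z\downarrow1$, so $\zeta_1(1)=0$. If $q>1$, Landau's theorem shows that $\widehat\Lambda$ has a pole at $q$, say of order $j+1$. Then $\zeta_1$ vanishes at $q$ to order at least $j+1$, and
\begin{equation}\label{karamata}
I(x):=\int_1^x\Lambda(t)t^{-q-1}dt\sim A(\log x)^{j+1}.
\end{equation}
For large $x$ this gives $1\le I(x)-I(x^{1-\eps})\le\Lambda(x)x^{-q(1-\eps)}$. In both cases, therefore, $\|a\|_q=\|b\|_q$ and $\Lambda(t)=t^{q+o(1)}$.

Now use the inequalities
\[
\F(x)\le M(t)e^{-tx},\qquad M(t)\le e^{tx}+\big(\F(x)M(2t)\big)^{1/2}
\]
with $t=x^s$, $s>0$, and $x$ large. The first gives $R(x)\ge x^{1+s}/2$ if $s(q-1)<1$. The second gives $R(x)\le\Lambda(2x^s)$ if $s(q-1)>1$. Hence $\log R(x)/\log x\to p$. The last assertion follows from Lemma \ref{lem-classical}(b) and Lemma \ref{lem-kas}.
\end{proof}

The key to the light-tailed case of Theorem \ref{thm-stable} is the following lemma. Its proof is given at the end of this subsection.

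\begin{lemma}\label{lem-core}
Suppose that $\gamma=\infty$ and that \eqref{stable} holds for $a=(1,1)$ and $a=(1,1,1)$. Then
\begin{equation}\label{expansion}
\Lambda(t)=\Lambda_0(t)+\kappa+o(1),\qquad
\Lambda_0(t)=\begin{cases}At^q+mt,&q>1,\\ At\log t+mt,&q=1,\end{cases}
\end{equation}
for some $A>0$, $q\ge1$ and $m,\kappa\in\R$. Moreover (III) holds, with $\psi$ the Legendre transform of $\Lambda_0$ and $K=e^\kappa(2\pi q)^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-stable}]
\emph{Necessity.} Relation \eqref{stable} is an instance of \eqref{exact} with $b=(f,0,0,\dots)$. If $\gamma=\infty$, Lemma \ref{lem-core} gives (III).

If $\alpha<\infty$, take $a=(3,2,1)$. The function $f^{-z}\zeta_C(z)=\sum(a_n/f)^z-C$ has a positive second derivative on $\R$, so its zero at $\alpha$ has order at most two. A zero at $\alpha+iy$ would give $|\sum a_n^{\alpha+iy}|=\sum a_n^\alpha$. Then $2^{iy}=3^{iy}=1$, so $y=0$. Theorem \ref{thm-one}(i) gives (I).

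It remains to prove (II) when $\alpha=\infty$ and $\gamma<\infty$. By Theorem \ref{thm-one}(ii) we always have $f=a_1$. Thus
\begin{equation}\label{two}
\PP\{\xi_1+s\xi_2>x+g_s\}\sim C_s\F(x)\qquad(0<s\le1).
\end{equation}
For $s=1$ the left side is at least $\F(x-1)\F(g_1+1)$. Hence, for all $x$,
\begin{equation}\label{OS}
\F(x-1)\le B\F(x),\qquad\PP\{\xi_1+\xi_2>x\}\le B\F(x).
\end{equation}

We claim that
\begin{equation}\label{rapid}
\F(x/s)=o(\F(x))
\end{equation}
for all small $s>0$, and for all $s\in(0,1)$ if $\gamma=0$. If $\gamma>0$, then $\F$ lies between two decaying exponentials by \eqref{OS}, and the claim follows.

Let $\gamma=0$ and $0<s<1$. In the spirit of Rudin \cite{Rudin}, we compare moments along a subsequence. Since $D_k\to\infty$, there are infinitely many $k$ with $\E\xi^k=k!D_k^k$. For these $k$, convexity and the multinomial formula give
\[
1-\frac{|g_s|}{D_k}\le\frac{\E(\xi_1+s\xi_2-g_s)_+^k}{\E\xi^k}\le e^{|g_s|/D_k}\sum_{j=0}^ks^j\frac{\E\xi^j}{j!D_k^j}.
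\]
The $j$th term of the sum is at most $s^j$, and it tends to $0$ if $j\ge1$. So both bounds tend to $1$. The middle ratio tends to $C_s$ by \eqref{two}, and hence $C_s=1$. With $\ell=|g_s|+1$, the lower bound in \eqref{HJ} now gives
\[
\F(x)+\F(x/s)\le(1+o(1))\F(x-\ell).
\]
Suppose that $\F(x_k/s^2)\ge2\delta\F(x_k)$ for some $\delta>0$ and $x_k\to\infty$. On $[x_k,x_k/s]$ we then have $\F(x/s)\ge2\delta\F(x)$, and so $(1+\delta)\F(x)\le\F(x-\ell)$ for large $k$. Iteration gives $\F(x_k/s)=o(\F(x_k))$, a contradiction. This proves the claim.

By \eqref{OS} and Helly's theorem, every sequence tending to infinity has a subsequence $x_k$ along which $\F(x_k+y)/\F(x_k)\to u(y)$ for all $y$. The limit $u$ is positive and non-increasing, and $u(0)=1$. Fix a small $s$. Conditioning on $\xi_1$ gives
\[
\PP\{\xi_1+s\xi_2>x,\ s\xi_2>L\}\le\PP\{\xi_1+\xi_2>x\}\,\sup_{y\ge L}\frac{\F(y/s)}{\F(y)}.
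\]
By \eqref{OS} and \eqref{rapid} we may therefore pass to the limit in \eqref{two}, and we obtain
\[
\E u(y+g_s-s\xi)=C_su(y)\qquad(y\in\R).
\]

Apply Lemma \ref{lem-deny}. If there are two roots, take $\rho$ strictly between them. Then $e^{\rho y}u(y)$ is unbounded for every limit $u$. By Lemma \ref{lem-peak}, $e^{\rho x}\F(x)$ is almost monotone, and this eliminates the same one of the two terms from every limit. So in all cases $u(y)=\pi(y)e^{-\lambda y}$ a.e., with one $\lambda$ for all limits. Here $\pi$ has period $s\Delta$, where $\Delta>0$ is a difference of two points of the support of $F$. Since $\lambda$ is the exponential rate of decay of $u$, neither $\lambda$ nor $\pi$ depends on $s$. As $s$ ranges over an interval, $\pi$ is a.e.\ constant.

By monotonicity, $u(y)=e^{-\lambda y}$ for all $y$. Thus $\F(x+y)/\F(x)\to e^{-\lambda y}$, which forces $\lambda=\gamma$. Now \eqref{two} with $s=1$ and Lemma \ref{lem-conv}(a) give $F\in\mathcal S(\gamma)$. Together with the claim this proves (II).

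\smallskip
\emph{Sufficiency.} In case (I), a union bound gives $G_a=O(\F)$, and then \eqref{HJ} gives $G_a(r)\sim\F(r)\sum a_n^\alpha$. In case (II), apply Lemma \ref{lem-conv}(b) repeatedly to the variables $a_n\xi_n/a_1$.

In case (III), remove $m$ by a shift. Consider the variables that are bounded below and have a tail asymptotic to $K\psi^{-1/2}e^{-\psi}$, where $\psi(x)=(x/s)^p$ with $p$ fixed, or respectively $\psi(x)=ce^{x/s}$. Any two such tails agree asymptotically up to an affine change of variable and a constant factor. So it suffices to check that the class is closed under independent sums $X_1+X_2$. This is a standard computation; compare \cite{BKR}.

Both tails satisfy $\F_i(x+1)=o(\F_i(x))$. For fixed $L$, the event $X_2>r-L$ therefore contributes to $\E\F_1(r-X_2)$ at most
\[
\F_2(r-L)=o\big(\F_1(L+1)\F_2(r-L-1)\big)=o\big(\PP\{X_1+X_2>r\}\big).
\]
Hence each law may be replaced in turn by one whose tail equals $K_i\psi_i^{-1/2}e^{-\psi_i}$ for large $x$. The convex function $\psi_1(r-x)+\psi_2(x)$ has a minimum $\psi(r)$ of the same form, with $s^q=s_1^q+s_2^q$. At the minimizer, $\psi_1$, $\psi_2$ and $(\psi_2')^2/(\psi_1''+\psi_2'')$ are fixed multiples of $\psi(r)$. Laplace's method gives
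\[
\PP\{X_1+X_2>r\}\sim\frac{K_1K_2\,\psi_2'}{\sqrt{\psi_1\psi_2}}\sqrt{\frac{2\pi}{\psi_1''+\psi_2''}}\;e^{-\psi(r)}=K\psi(r)^{-1/2}e^{-\psi(r)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-core}]
For $n=2,3$ put $X_n=(\xi_1+\dots+\xi_n-g_n)/f_n$, so that $\PP\{X_n>x\}\sim C_n\F(x)$. By Theorem \ref{thm-one}(iii), $f_n=n^{1/q}$ with the same $q\in[1,\infty)$ for both $n$.

\smallskip
\emph{Step 1: the Laplace transform.} Since $\xi$ is unbounded, integration of the tails gives $\E e^{tX_n}\sim C_nM(t)$. That is,
\[
\Lambda(f_nt)=n\Lambda(t)-g_nt-\log C_n+o(1).
\]
Put $\kappa_n=(\log C_n)/(n-1)$, and define
\[
L_n(t)=\Lambda(t)-\kappa_n-\frac{g_nt}{n-f_n}\quad(q>1),\qquad L_n(t)=\Lambda(t)-\kappa_n+\frac{g_nt\log t}{n\log n}\quad(q=1).
\]
Then $L_n(f_nt)=nL_n(t)+o(1)$. By telescoping, $n^{-j}L_n(f_n^jt)$ converges locally uniformly as $j\to\infty$, and the limit differs from $L_n(t)$ by $o(1)$. The limit has the form $t^q\pi_n(\log t)$, where $\pi_n$ is continuous with period $(\log n)/q$.

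Compare the two resulting expansions of $\Lambda$. If $q=1$, the coefficients of $t\log t$ must agree. In both cases we get $\pi_2-\pi_3\to0$ at infinity. An almost periodic function tending to zero vanishes, so $\pi_2=\pi_3$. This function has two incommensurable periods and is therefore constant. This proves \eqref{expansion}; we have $A>0$ because $\Lambda(t)/t\to\infty$.

\smallskip
\emph{Step 2: tilting.} Let $d\PP_t=e^{t\xi}d\PP/M(t)$, and put
\[
\varphi_t(\eta)=\E_te^{i\eta t\xi},\qquad\mu_t=t\Lambda_0'(t),\qquad\sigma_t^2=t^2\Lambda_0''(t).
\]
Here $\sigma_t^2$ is a positive multiple of $t^q$. By \eqref{expansion},
\[
\Lambda(t+\omega t/\sigma_t)-\Lambda(t)-\omega\mu_t/\sigma_t\to\omega^2/2\qquad(\omega\in\R).
\]
So $(t\xi-\mu_t)/\sigma_t$ is asymptotically standard normal under $\PP_t$, and
\begin{equation}\label{clt}
e^{-i\omega\mu_t/\sigma_t}\varphi_t(\omega/\sigma_t)\to e^{-\omega^2/2}\qquad\text{locally uniformly in }\omega.
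\end{equation}

Consider the probability densities on $\R$
\[
w_t(y)=\frac{e^y\F(y/t)}{M(t)},\qquad w_{n,t}(y)=\frac{e^y\PP\{X_n>y/t\}}{\E e^{tX_n}}.
\]
They are bounded by $1$. Their Fourier transforms satisfy
\[
\mathcal Fw_t(\eta)=\frac{\varphi_t(\eta)}{1+i\eta},\qquad|\mathcal Fw_{n,t}(\eta)|=\frac{|\varphi_{t/f_n}(\eta)|^n}{|1+i\eta|}.
\]
On $y\ge\Lambda(t)-t$ the ratio $w_{n,t}/w_t$ tends to $1$ uniformly. Elsewhere both densities are $O(e^{y-\Lambda(t)})$. Hence
\begin{equation}\label{close}
\|w_{n,t}-w_t\|_1\to0,\qquad\|w_{n,t}-w_t\|_\infty\le o(1)\|w_t\|_\infty+O(e^{-t}).
\end{equation}
In particular, for every $H>0$ and $n=2,3$,
\begin{equation}\label{recursion}
\sup_{|\eta|\le H}\Big|\,|\varphi_t(\eta)|-|\varphi_{t/f_n}(\eta)|^n\Big|\to0.
\end{equation}

\smallskip
\emph{Step 3: there is no lattice structure.} We show that, for every $H$,
\begin{equation}\label{nolattice}
\delta_H(L):=\limsup_{t\to\infty}\ \sup_{L/\sigma_t\le|\eta|\le H}|\varphi_t(\eta)|\to0\qquad\text{as }L\to\infty.
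\end{equation}
Otherwise there are $\delta\in(0,1/2)$, $t_k\to\infty$ and $\eta_k\in(0,H]$ with $\eta_k\sigma_{t_k}\to\infty$, $\eta_k\to\eta$ and $|\varphi_{t_k}(\eta_k)|\ge\delta$.

Let $0<\eps<\delta/4$, and choose $t_0$ so that the suprema in \eqref{recursion} are at most $\eps$ for $t\ge t_0$. Then $|\varphi_{t/f_n}|^2\ge|\varphi_t|-\eps$ on $[-H,H]$ for $t\ge t_0$. The map $x\mapsto\sqrt{x-\eps}$ is increasing and exceeds $x$ on $[\delta,1-2\eps]$. So at every point
\[
s=t_kf_2^{-i}f_3^{-j}\ge t_0\qquad(i,j=0,1,2,\dots)
\]
we have $|\varphi_s(\eta_k)|\ge\delta$. We even have $|\varphi_s(\eta_k)|\ge1-2\eps$ once $i+j$ exceeds a number depending only on $\delta$ and $\eps$.

Suppose $\eta=0$. Fix $L$ with $e^{-L^2/2}<\delta$, and choose $s_k=t_kf_2^{-i}$ with $\eta_k\sigma_{s_k}\in[L,2L]$. Then $s_k\to\infty$ and $|\varphi_{s_k}(\eta_k)|\ge\delta$, contradicting \eqref{clt}.

Suppose $\eta>0$. The gaps in the set $\{i\log2+j\log3:i,j\ge0\}$ tend to zero at infinity. So, as $k\to\infty$, every $s>t_0$ is a limit of the above points with $i+j\to\infty$. By continuity $|\varphi_s(\eta)|\ge1-2\eps$ for all $s>t_0$. Since $\eps$ is arbitrary, $|\varphi_s(\eta)|\to1$ as $s\to\infty$. In other words, $e^{i\eta s\xi}$ differs from a non-random number of modulus one by $o(1)$ in $\PP_s$-probability.

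Put $s'=s(1-1/\sigma_s)$. The second moment of $d\PP_s/d\PP_{s'}$ under $\PP_{s'}$ is $M(2s-s')M(s')/M(s)^2$, which tends to $e$. So events of vanishing $\PP_{s'}$-probability have vanishing $\PP_s$-probability. Thus $e^{i\eta s'\xi}$ is also asymptotically non-random under $\PP_s$, and so is the quotient $e^{i\eta(s-s')\xi}$. This means $|\varphi_s(\eta/\sigma_s)|\to1$, again contradicting \eqref{clt}. We have proved \eqref{nolattice}.

\smallskip
\emph{Step 4: a uniform bound.} Put $\Gamma(t)=\sigma_t\|w_t\|_\infty$ and $s=t/f_3$, so that $\sigma_t=\sqrt3\,\sigma_s$. Plancherel's identity gives
\[
\int_\R\frac{|\varphi_s(\eta)|^2}{1+\eta^2}\,d\eta=2\pi\|w_s\|_2^2\le2\pi\|w_s\|_\infty.
\]
Use this for two of the three factors in $|\varphi_s|^3$, and \eqref{nolattice} for the third. We get
\begin{equation}\label{minor}
\sigma_s\int_{L/\sigma_s\le|\eta|\le H}|\mathcal Fw_{3,t}(\eta)|\,d\eta\le2\pi(1+H^2)\big(\delta_H(L)+o(1)\big)\Gamma(s).
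\end{equation}
Let $J_H$ be the Fej\'er density, whose Fourier transform is $(1-|\eta|/H)_+$. Since $e^{-y}w_{3,t}(y)$ is non-increasing,
\[
w_{3,t}(y)\int_0^\infty e^{-x}J_1(x)\,dx\le(w_{3,t}*J_1)(y)\le\frac1{2\pi}\int_{-1}^1|\mathcal Fw_{3,t}(\eta)|\,d\eta.
\]
Combine this with \eqref{close}, and with \eqref{minor} for $H=1$ and a large fixed $L$. For all large $t$ we obtain
\[
\Gamma(t)\le B+\tfrac12\Gamma(t/f_3).
\]
Since $\Gamma(t)\le\sigma_t$ is bounded on bounded intervals, $\Gamma$ is bounded.

\smallskip
\emph{Step 5: the local limit.} By Step 4 and \eqref{close}, $\sigma_t\|w_{3,t}-w_t\|_\infty\to0$. Apply Fourier inversion to $w_{3,t}*J_H$. On $|\eta|\le L/\sigma_s$ use \eqref{close} and \eqref{clt}, and on the rest use \eqref{minor}. Let $t\to\infty$ and then $L\to\infty$. For the functions $z_t(y)=\sigma_tw_t(\mu_t+y)$ this gives
\[
(z_t*J_H)(y)\to(2\pi)^{-1/2}\qquad\text{for all $y$ and $H$.}
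\]
The $z_t$ are uniformly bounded, and $e^{-y}z_t(y)$ is non-increasing. So every sequence $t\to\infty$ has a subsequence with a pointwise limit $z$, and $z*J_H\equiv(2\pi)^{-1/2}$ for all $H$. Hence $z=(2\pi)^{-1/2}$ a.e., and then everywhere by monotonicity. Thus $z_t(0)\to(2\pi)^{-1/2}$, that is,
\[
\F(x)\sim\frac{e^{\kappa}}{\sigma_t\sqrt{2\pi}}\,e^{-\psi(x)},\qquad x=\Lambda_0'(t),\quad\psi(x)=tx-\Lambda_0(t).
\]
If $q>1$, then $\psi(x)=A(q-1)t^q=c(x-m)^p$. If $q=1$, then $\psi(x)=At=ce^{x/A}$. In both cases $\sigma_t^2=q\psi(x)$, which completes the proof.
\end{proof}

\subsection{Consequences for the scaling conjecture}

The conjecture of \cite{GLY} asks, under unspecified conditions on the sequences, for a function $h\to\infty$ and coefficients $f,g$ such that
\begin{equation}\label{conj}
G_a\big(h(rf(a)+g(a))\big)\sim G_b\big(h(rf(b)+g(b))\big).
\end{equation}
The two main Gaussian theorems of that paper have $h(r)=r$.

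\begin{cor}\label{cor-one}
There are $f(a)>0$ and $g(a)$ such that \eqref{conj} holds with $h(r)=r$ for all finite weight sequences if and only if $F$ satisfies (I) with $\alpha>0$, or (II) with $\gamma>0$, or (III) with $K=(2\pi q)^{-1/2}$.
\end{cor}

\begin{proof}
The property is equivalent to \eqref{stable} with $C=1$ for all finite $a$. In (I) with $\alpha>0$ the constant can be absorbed into $f$, and in (II) with $\gamma>0$ into $g$. In the other cases of (I) and (II), the ratio $\PP\{\xi_1+\xi_2>fr+g\}/\F(r)$ tends to $0$, $2$ or $\infty$. In (III), insert \eqref{expansion} into
\[
\sum_n\Lambda(a_nt)=\Lambda(ft)+gt+\log C+o(1).
\]
This gives $f=\|a\|_q$ and $C=(K\sqrt{2\pi q})^{N-1}$, where $N$ is the number of non-zero weights.
\end{proof}

For $q>1$ the same computation gives $g=m(\sum a_n-\|a\|_q)$. With $q=2$ this is the scaling found in \cite{GLY}. The constant $C$ cancels when two sums with the same number of terms are compared.

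L\'evy observed that sums of two and of three terms suffice to characterize stable laws \cite[\S VI.1]{Feller}. The Gaussian tail, including its constant, is characterized in the same way.

\begin{cor}\label{cor-gauss}
Suppose that $\E\xi^{2+\eps}<\infty$ for some $\eps>0$, and that
\[
\PP\{\xi_1+\dots+\xi_n>r\sqrt n\}\sim\PP\{\xi>r\}\qquad\text{for }n=2,3.
\]
Then $\PP\{\xi>r\}\sim1-\Phi(r/\sigma)$ for some $\sigma>0$, where $\Phi$ is the standard normal distribution function.
\end{cor}

\begin{proof}
By Theorem \ref{thm-one}(i), a finite $\alpha$ would equal $2$. So $\alpha=\infty$, and $\gamma=\infty$ by part (ii). Lemma \ref{lem-core} applies, and Step 1 of its proof gives $q=2$ and $m=\kappa=0$.
\end{proof}

At the other extreme, there are laws that admit no non-trivial affine comparison, however close the two sequences are.

\begin{cor}\label{cor-rigid}
Suppose that one of the following holds:
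\begin{enumerate}
\item[(a)] $R(x)/x\to\infty$ and $\log R(x)/\log x\to1$, as for the Poisson law;
\item[(b)] $R(x)\sim cx^p(\log x)^\beta$, where $c>0$, $p>1$ and $-\beta/(p-1)\notin\{0,1,2,\dots\}$.
\end{enumerate}
If $a,b$ are summable weight sequences and $G_a(r)\asymp G_b(fr+g)$ for some $f>0$ and $g\in\R$, then $b_n=fa_n$ for all $n$.
\end{cor}

\begin{proof}
Here $\gamma=\infty$. If $a\ne b/f$, then Theorem \ref{thm-one}(iii) excludes (a). In case (b), Lemma \ref{lem-kas} gives $\Lambda(t)\sim At^q(\log t)^{-\beta/(p-1)}$, which is incompatible with \eqref{karamata}.
\end{proof}

For these laws a non-linear $h$ is of little help. If \eqref{conj} holds with one continuous $h$ and $f>0$ for all pairs in a family of summable sequences, then $a\mapsto(f(a),g(a))$ is injective on that family. If the coefficients are continuous, the family therefore contains no homeomorphic copy of a three-dimensional ball.

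\section{Logarithmic level comparison}

At the logarithmic level, a single comparison has a complete characterization. The hypotheses on the sequences are discussed in the Appendix.

\begin{theorem}\label{thm-log}
Let $a,b$ be summable weight sequences with $a_1\ne b_1$ and $\sum a_n\ne\sum b_n$. Suppose that every zero of $\zeta_1$ in $(1,\infty)$ is solitary and of order at most two. Assume that both sequences are finite, or that $\alpha=\infty$. Then \eqref{log} holds if and only if either
\begin{enumerate}
\item[(a)] $R$ is slowly varying, or
\item[(b)] $R$ is regularly varying with an index $p\in(1,\infty)$ such that $\|a\|_q=\|b\|_q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $1\ge a_1>b_1$, and put $R_d=-\log G_d$ for $d=a,b$. We have
\[
\sum_n\F(x/d_n)\le\F(x/d_1)^{1-o(1)}.
\]
This is clear for finite $d$. If $\alpha=\infty$, it follows from $\F(x)^\eps\le B_\eps/x$ and summability. So \eqref{HJ} gives
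\begin{equation}\label{minplus}
R(r/d_1)\ge R_d(r)\ge(1-o(1))\min\big\{R((1-2\delta)r/d_1),\,2R_d(\delta r)\big\}.
\end{equation}

\emph{Sufficiency.} In case (a), the ratio $Y=R_d/R$ satisfies $\limsup Y\le1$ and
\[
Y(r)\ge(1-o(1))\min\{1,2Y(\delta r)\}.
\]
In particular $Y(r)\ge\min\{1/2,Y(\delta r)\}$ for large $r$, so $\ell=\liminf Y$ is positive. Since $\ell\ge\min\{1,2\ell\}$, we get $Y\to1$, and $R_a\sim R\sim R_b$.

In case (b), $\Lambda$ is regularly varying with index $q$. Since $\Lambda(st)\le s\Lambda(t)$ for $s\le1$, dominated convergence gives $\Lambda_d\sim\|d\|_q^q\Lambda$. Lemma \ref{lem-kas}, applied to $S_a$ and $S_b$, gives \eqref{log}.

\smallskip
\emph{Necessity. Step 1: slow variation or power growth.} Choose $\delta$ with $\lambda=(1-2\delta)a_1/b_1>1$, and an integer $N$ with $\lambda^{-N}\le\delta$. Put $u_j=R_a(\lambda^j)$. By \eqref{log} and \eqref{minplus} there are $\eps_j\downarrow0$ such that, for large $j$,
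\[
(1+\eps_j)u_j\ge\min\{u_{j+1},2u_{j-N}\}.
\]
Suppose that $u_j<\frac32u_{j-N}$ for some large $j$ with $(1+\eps_j)^{N+1}<4/3$. Since $u_i$ is non-decreasing, induction on $i\ge j$ gives $(1+\eps_i)u_i<2u_{i-N}$, and hence $u_{i+1}\le(1+\eps_i)u_i$. So $R_a$ is slowly varying. Then \eqref{minplus} gives $R\sim R_a$, and (a) holds.

Otherwise $u_j\ge\frac32u_{j-N}$ for all large $j$. Then $R$ grows at least like a positive power. So $\alpha=\infty$, and $D_k$ grows at most polynomially. We assume this from now on.

\smallskip
\emph{Step 2: all exponential moments are finite.} Fix $\tau\in(b_1/a_1,1)$ and a small $\eps>0$, and put $l=\lceil(1+2\eps)k\rceil$. For large $r$ we have $G_a(r)\le G_b(r)^{1-\eps}$. Let $x_k=(\E S_b^l)^{1/l}$, which tends to infinity. For large $k$, Markov's inequality gives $G_a(r)\le(x_k/r)^{k+1}$ for $r\ge x_k$. Hence
\[
a_1^k\E\xi^k\le\E S_a^k\le(1+k)x_k^k.
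\]
By \eqref{moments} and Stirling's formula, $(\E\xi^k/k!)^{1/k}\le\tau D_l$ for large $k$, provided $\eps$ is small. If $D_k$ were unbounded, this would give $D_k\le\tau D_l$ for all large $k$. Iterating, with $\eps$ small enough, contradicts polynomial growth. So $\gamma>0$. Since $\gamma/d_1=\liminf R_d(r)/r$ is the same for $d=a$ and $d=b$, we get $\gamma=\infty$.

\smallskip
\emph{Step 3: regular variation.} Put $t'=(1+2\eps)t$ and $x=\Lambda_b(t')/t'$, which tends to infinity with $t$. For large $t$ and $r\ge x$ we have $G_a(r)\le e^{-(1-\eps)t'(r-x)}$. Integration gives
\begin{equation}\label{sandwich}
\Lambda_a(t)\le tx+O(1)\le\Lambda_b((1+2\eps)t)+O(1).
\end{equation}
The same holds with $a$ and $b$ interchanged. In particular $\Lambda(a_1t)\le B\Lambda((1+2\eps)b_1t)$ for large $t$. Hence $\Lambda(st)\le Bs^B\Lambda(t)$ for $s,t\ge1$.

So every sequence tending to infinity has a subsequence $t_k$ along which $\Lambda(t_kt)/\Lambda(t_k)\to v(t)$ for all $t$. The limit is convex and non-decreasing, with $v(1)=1$ and $v(t)\le t$ on $(0,1]$. Dominated convergence in \eqref{sandwich}, followed by $\eps\to0$, gives $T_1v=0$.

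By Lemma \ref{lem-peak} and Lemma \ref{lem-mellin} with $\theta=1$, the function $e^{-\rho u}\Lambda(e^u)$ is almost monotone whenever $\rho>1$ and $\zeta_1(\rho)\ne0$. So there is $q\in[1,\infty)$ such that it is almost decreasing for $\rho>q$ and almost increasing for $\rho<q$.

If $q=1$, then $\log(e^{-u}\Lambda(e^u))$ is non-decreasing and $o(u)$. It therefore has arbitrarily small increments on arbitrarily long and distant intervals. So some limit satisfies $v(t)=t$ on $(0,1]$. Then $\sum a_n-\sum b_n=T_1v(1)=0$, which is excluded.

Hence $q>1$, and Lemma \ref{lem-mellin} applies to every limit with $\rho=q$. It gives $\zeta_1(q)=0$ and $v(t)=t^q$. Thus $\Lambda$ is regularly varying with index $q$, and Lemma \ref{lem-kas} gives (b).
\end{proof}

\section*{Appendix}

We close with some remarks on the hypotheses.

\emph{An infinite pair.} Let $b_n=n^{-2}$, and let $a$ list the numbers $\frac35n^{-2}$ and $\frac45n^{-2}$ in decreasing order. Then
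\[
\zeta_1(z)=\big((3/5)^z+(4/5)^z-1\big)\sum_nn^{-2z}.
\]
The last factor has no zeros in $\re z>1/2$, and $\log(3/5)/\log(4/5)$ is irrational. So the only real zero is $2$, and it is simple and solitary. Suppose that all moments of $\xi$ are finite. By Theorem \ref{thm-log}, \eqref{log} holds exactly when $R$ is regularly varying with index $0$ or $2$. By Theorem \ref{thm-one}, $G_a\asymp G_b$ forces $R(x)\sim cx^2$.

\emph{Solitary zeros.} Suppose that \eqref{H} holds and $\zeta_C(\alpha)=\zeta_C(\alpha+iy)=0$, where $\alpha>0$ and $y\ne0$. Following \cite{JMRS}, take $\F(x)=x^{-\alpha}(1+\eps\cos(y\log x))$ for large $x$, with $\eps>0$ small. By \eqref{HJ}, $G_d(r)\sim\sum\F(r/d_n)$, so $G_a\sim CG_b$. But $\F$ is not regularly varying. Thus the solitary zero in Theorem \ref{thm-one}(i) cannot be dispensed with.

\emph{The largest weights.} The laws in class (II) show that Theorem \ref{thm-one}(ii) needs $a_1\ne b_1$. So does Theorem \ref{thm-log}, since $R_a(r)\sim r/a_1$ for a standard exponential variable.

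\emph{Sums of three terms.} The relation for $n=2$ alone is not enough in Corollary \ref{cor-gauss}. Let $\psi(x)=x^2P(\log x)$, where $P$ is smooth, non-constant, periodic with period $\log\sqrt2$, and close to $1/2$ in the $C^2$ norm. Take a bounded density on $[0,\infty)$ that equals $(\psi''/2\pi)^{1/2}e^{-\psi}$ for large $x$. We have $\psi(\sqrt2x)=2\psi(x)$ and $\psi''(\sqrt2x)=\psi''(x)$. Laplace's method then shows that $(\xi_1+\xi_2)/\sqrt2$ and $\xi$ have equivalent tails, although $R(x)/x^2$ has no limit.

\end{document}
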